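# INCREMENTAL VERSUS FIXED POINT MEASUREMENTS FOR THE RECOVERY OF A DIFFUSION COEFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the coefficient $a$ in $-\nabla\cdot(a\nabla u)=g$, $u|_{\partial D}=0$, from $N$ point values of $u$, each with a deterministic error of at most $\varepsilon\le1$. The domain $D\subset\mathbb R^d$, $d\ge2$, and the positive source $g$ are smooth. The coefficient takes values in $[\frac12,\frac32]$ and ranges over a sufficiently large ball of the Hölder space $C^s$, where $s>1$ is not an integer. If the points may be chosen incrementally, we show that the minimal worst-case $L_p$ error of deterministic methods is of order $N^{-s/(d+\frac1{s+1})}+\varepsilon^{s/(s+2)}$. Two rounds of measurements attain it, with the second placed along estimated streamlines.

If the points are fixed in advance and $s>d-2$, which is automatic for $d\le3$, the order is $N^{-s/(d+\frac d{s+1})}+\varepsilon^{s/(s+2)}$, and quasi-uniform points attain it. For exact data, fixed designs are slower than the incremental design by a power of $N$ in every dimension $d\ge2$.

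## 1. Introduction

Determining a diffusion coefficient from finitely many values of the solution is a standard model problem in Bayesian inversion. Rieger [12] treats it with deterministic model errors and with point sets that are built incrementally by the power greedy method. There, the greedy points lie in parameter space and serve to approximate the observation operator, while the sensors in the physical domain are given. This leaves open how accurately $N$ sensors can determine the coefficient at all, and whether it pays to place them incrementally.

We answer both questions for the worst-case error of deterministic methods. We assume a smooth domain of dimension $d\ge2$, a smooth positive source, and coefficients with values in $[\frac12,\frac32]$ in a sufficiently large ball of $C^s$, where $s>1$ and $s\notin\mathbb N$. Put

$$\beta_m:=\frac{s}{d+\frac m{s+1}},\qquad 1\le m\le d. \tag{1}$$

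For data errors of size $\varepsilon\le1$, Theorem 5.5 gives the minimal errors

$$\mathcal E^{\rm inc}(N,\varepsilon)\asymp N^{-\beta_1}+\varepsilon^{\frac s{s+2}}\qquad\text{and, if }s>d-2,\qquad \mathcal E^{\rm fix}(N,\varepsilon)\asymp N^{-\beta_d}+\varepsilon^{\frac s{s+2}}$$

of incremental and of fixed designs, in every $L_p$ and without logarithmic factors. For $s<d-2$ we do not determine the order of $\mathcal E^{\rm fix}$, but our lower bound still separates the two kinds of design by a power of $N$ when the data are exact.

The exponents have a simple explanation. The difference $w$ of two solutions has $s+1$ derivatives. To leading order, its primitive along the streamlines has $s+2$ derivatives, and the Laplacian of this primitive gives the difference of the log-coefficients. Accuracy $H^s$ therefore calls for streamlines a distance $H$ apart, and for integrals along them with accuracy $H^{s+2}$. Sensors with spacing $h$ deliver this if $h^{s+1}=H^{s+2}$. An incremental design needs the fine spacing $h$ only along the flow. We prove that for $s>d-2$ a fixed design, however it is arranged, pays for it in all $d$ directions.

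The classical stability estimates bound the coefficient error by two derivatives of $w$, see Richter [11] and Nickl, van de Geer and Wang [10, Lemma 24]. Together with a sampling inequality as in [15], they lead to the slower rate $N^{-(s-1)/d}$. Falk [4] obtains a noise exponent of the form $r/(r+2)$ for a Neumann problem with $u\in W_\infty^{r+3}$ and $u$ strictly increasing in a fixed direction. The form of our noise term is thus anticipated there, and our main concern is the dependence on $N$. Stability for rough coefficients is treated in [2], finite element reconstructions in [7], and statistical questions in [9, 10]. The preprint [13] also studies optimal recovery from point values with bounded errors, with a focus on varying the forcing. For linear problems on convex symmetric sets, adaption improves the deterministic worst-case error by at most a factor of two, see [8] and the references there. The gap proved here is therefore an effect of the nonlinearity. To our knowledge, neither this gap nor the exponents $\beta_1$ and $\beta_d$ have appeared before.

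Several ingredients are borrowed. The transport equation for the coefficient goes back to [11], and Section 3 uses a higher-order version of the commutator argument in [3]. Section 5 uses the Fourier argument behind velocity averaging [6]. The idea of prescribing a directional derivative on a small set was suggested by [1].

Section 2 fixes the setting. Section 3 proves a stability estimate that needs accurate data only along a family of curves, and Section 4 derives the upper bounds from it. Section 5 contains the lower bounds and the main theorem. Section 6 concludes.

## 2. Inverse model problem

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded domain with $C^\infty$ boundary. Let $g\in C^\infty(\bar D)$ satisfy $g\ge g_0>0$. For $s>1$, $s\notin\mathbb N$, and $R\ge1$ we set

$$\mathcal A:=\{a\in C^s(\bar D):\ \tfrac12\le a\le\tfrac32,\ \|a\|_{C^s}\le R\}.$$

We write $u_a$ for the solution of $-\nabla\cdot(a\nabla u)=g$ in $D$ with $u=0$ on $\partial D$. Unless stated otherwise, the constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $D$, $g$, $s$ and $R$.

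2.1. **Fixed and incremental designs.** The data are

$$y_j=u_a(x_j)+\varepsilon_j,\qquad x_j\in\bar D,\quad|\varepsilon_j|\le\varepsilon,\quad 1\le j\le N, \tag{2}$$

where $0\le\varepsilon\le1$. A design is *fixed* if the points do not depend on the data. It is *incremental* if $x_j$ may be any function of $y_1,\dots,y_{j-1}$. In this terminology the power greedy method yields a fixed design, because it never looks at the data.

A method consists of a design and an arbitrary map from the data to an estimate $\hat a\in L_p(D)$, where $1\le p\le\infty$. Its error is the supremum of $\|a-\hat a\|_{L_p(D)}$ over all $a\in\mathcal A$ and all admissible $\varepsilon_j$. The infima of this error over methods with fixed and with incremental designs are denoted by $\mathcal E^{\rm fix}(N,\varepsilon)$ and $\mathcal E^{\rm inc}(N,\varepsilon)$.

Our upper bounds use the estimate

$$\hat a\in\arg\min_{b\in\mathcal A}\ \max_j|u_b(x_j)-y_j|. \tag{3}$$

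It exists by compactness and does not require knowledge of $\varepsilon$. It satisfies $|u_a-u_{\hat a}|\le2\varepsilon$ at all sensors.

2.2. **Standard estimates.** Schauder theory [5, Chapter 6] gives $\|u_a\|_{C^{s+1}}\lesssim1$ on $\mathcal A$. We have $u_a>0$ in $D$. Hopf's lemma and compactness give $u_a+|\nabla u_a|^2\gtrsim1$, see [2, Lemma 3.3]. Hence there is $c_0>0$ such that, for all $a\in\mathcal A$,

$$|\nabla u_a|\ge c_0\ \text{ on }\{u_a\le c_0\},\qquad u_a(x)\asymp\operatorname{dist}(x,\partial D). \tag{4}$$

The lower bound in the second relation is obtained by following $-\nabla u_a$ to the boundary.

Let $h_{X,D}:=\sup_{x\in D}\operatorname{dist}(x,X)$ be the fill distance of $X\subset\bar D$. For non-integer $r>0$, integers $0\le j<r$ and $h_{X,D}\le\lambda\le\lambda_0(D,r)$, we have the sampling inequality

$$\|\nabla^jf\|_{\infty}\le C(D,r)\Big(\lambda^{r-j}\|f\|_{C^r}+\lambda^{-j}\sup_X|f|\Big). \tag{5}$$

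For $j=0$ it follows from Taylor's formula and local polynomial reproduction [14, Theorem 3.14]. The usual interpolation inequality for intermediate derivatives then gives the other cases, compare [15].

## 3. Stability from data along streamlines

Fix $a,b\in\mathcal A$ and set

$$u:=u_a,\qquad V:=\nabla u,\qquad w:=u_a-u_b,\qquad q:=\log a-\log b,\qquad E:=\|q\|_\infty .$$

Then $E\asymp\|a-b\|_\infty$ and $\|w\|_{C^{s+1}}+\|q\|_{C^s}\lesssim1$. We divide the two differential equations by $a$ and $b$, respectively, and subtract. This gives

$$\Delta w=-V\cdot\nabla q+\kappa q-\nabla\log b\cdot\nabla w,\qquad \kappa:=g\int_0^1a^{-t}b^{t-1}\,dt . \tag{6}$$

Here $\kappa\ge\frac23g_0$ and $\|\kappa\|_{C^1}\lesssim1$. Let $L\lesssim1$ be a Lipschitz constant of $V$. The *defect* of a $C^1$ curve $\gamma:[0,T]\to D$ is

$$\operatorname{def}(\gamma):=\int_0^T|\gamma'-V(\gamma)|\,dt .$$

Curves of defect zero are called streamlines. Since $u$ is nondecreasing along them, they remain in $D$ for all positive times.

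**Theorem 3.1.** *For all $B\ge1$ and $0<\tau\le1$ there are $C,\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$ and $a,b\in\mathcal A$, and assume:*

(a) *$\|w\|_\infty\le B\lambda^{s+1}$.*

(b) *For every $x\in D$ with $u(x)\ge B\lambda$ there is a $C^1$ curve $\zeta:[0,\tau]\to D$ with $|\zeta(0)-x|\le B\lambda$, $\operatorname{def}(\zeta)\le B\lambda$ and $|w\circ\zeta|\le B\lambda^{s+2}$.*

*Then $\|a-b\|_\infty\le C\lambda^s$.*

*Proof.* Constants may also depend on $B$ and $\tau$. Put $E_\lambda:=E+\lambda^s$. By (a) and (5) with $X=D$,

$$\|\nabla w\|_\infty\lesssim\lambda^s,\qquad\|\nabla q\|_\infty\lesssim E_\lambda/\lambda. \tag{7}$$

Let $M\ge1/\tau$ be a constant to be chosen. Call a $C^1$ curve $\gamma:[0,T]\to D$ *short* if $T\le1/M$ and $\operatorname{def}(\gamma)\le\lambda$. Define

$$I:=\sup_{\gamma\text{ short}}\Big|\int_0^Tw(\gamma(t))\,dt\Big|<\infty .$$

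Any curve can be cut into at most $1+MT+\operatorname{def}(\gamma)/\lambda$ short ones. Translation by $y$ increases the defect by at most $LT|y|$. Hence, whenever $\gamma$ and $\gamma+y$ lie in $D$,

$$\Big|\int_0^Tw(\gamma(t)+y)\,dt\Big|\le\Big(1+MT+\frac{\operatorname{def}(\gamma)+LT|y|}{\lambda}\Big)I. \tag{8}$$

*Step 1: $I\lesssim\lambda^2E_\lambda$ for a suitable $M$.* In this step the constants $C$ are independent of $M$, whereas $C_M$ may depend on it. Let $\gamma$ be short.

We first remove the part of $\gamma$ near the boundary. By (4) there is $A=A(M)\ge B$ such that $u(x)\ge A\lambda$ implies $\operatorname{dist}(x,\partial D)>M\lambda$. For $t\le t'$ we have

$$u(\gamma(t'))-u(\gamma(t))\ge\int_t^{t'}|V(\gamma)|^2-\|V\|_\infty\lambda .$$

Suppose that $u(\gamma(t))\le A\lambda$ for some $t$, and let $t_1$ be the last such time. For small $\lambda$ we then have $u\circ\gamma\le(A+\|V\|_\infty)\lambda\le c_0$ on $[0,t_1]$. By (4) it follows that $c_0^2t_1\le(A+\|V\|_\infty)\lambda$. By (a), the interval $[0,t_1]$ contributes at most $C_M\lambda^{s+2}$ to the integral of $w\circ\gamma$. It thus suffices to treat short curves with $u\circ\gamma\ge A\lambda$.

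For such a curve define

$$W(t,y):=\int_0^tw(\gamma(t')+y)\,dt',\qquad 0\le t\le T,\quad|y|\le M\lambda .$$

By (8), $|W|\le(3+L)I$. Since $\operatorname{def}(\gamma+y)\le(1+L)\lambda$, the chain rule and (7) give

$$\Big|\int_0^t(V\cdot\nabla q)(\gamma+y)\,dt'\Big|\le2E+(1+L)\lambda\|\nabla q\|_\infty\le CE_\lambda .$$

Thus (6) and (7) imply $|\Delta_yW|\le CE_\lambda$. The interior gradient estimate for Poisson's equation [5, Theorem 3.9] yields

$$|\nabla_yW(t,y)|\le C\Big(\frac I{M\lambda}+M\lambda E_\lambda\Big)\qquad\text{for }|y|\le\frac{M\lambda}2. \tag{9}$$

Let $\zeta$ be the curve from (b) for $x=\gamma(0)$, and put $y(t):=\zeta(t)-\gamma(t)$ for $t\le T$. Then

$$|y'|\le L|y|+|\zeta'-V(\zeta)|+|\gamma'-V(\gamma)|.$$

Gronwall's lemma gives $\max|y|+\int_0^T|y'|\le C\lambda$. In particular $|y(t)|\le M\lambda/2$ if $M$ is large. Differentiating $W(t,y(t))$, we obtain

$$W(T,0)=W(T,0)-W(T,y(T))+\int_0^Tw(\zeta(t))\,dt-\int_0^Ty'(t)\cdot\nabla_yW(t,y(t))\,dt .$$

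We estimate the right-hand side by (b) and (9), add the boundary contribution, and take the supremum over $\gamma$. The result is

$$I\le\frac CMI+C_M\lambda^2E_\lambda .$$

Fixing $M\ge2C$ proves the claim.

*Step 2: from integrals to the coefficient.* Let $\eta$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Let $K\ge1$, $\rho:=K\lambda$ and $\eta_\rho:=\rho^{-d}\eta(\cdot/\rho)$. The constants below are independent of $K$, as long as $\rho$ is small.

Choose $C_1$ so that $u(x)\ge C_1\rho$ implies $\operatorname{dist}(x,\partial D)>\rho$. For such an $x$, let $\gamma:[0,\infty)\to D$ be the streamline starting at $x$. It stays in $\{u\ge C_1\rho\}$. Set $\omega(t):=\exp(-\int_0^t\kappa(\gamma))$. Both $\omega$ and $\omega'$ decay exponentially, uniformly in $x$. For $|y|\le\rho$, equations (6) and (7) give

$$\frac d{dt}\big[\omega\,q(\gamma+y)\big]=-\omega\big[\Delta w(\gamma+y)+F_t(y)+O(\lambda^s+\rho E)\big], \tag{10}$$

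where $F_t(y):=(V(\gamma+y)-V(\gamma))\cdot\nabla q(\gamma+y)$.

The first factor of $F_t$ is a polynomial in $y$ without constant term, up to $O(|y|^s)$. The second is a polynomial up to $O(|y|^{s-1})$. Hence $F_t$ is a polynomial of degree at most $\lfloor s\rfloor$ without constant term, up to $O(|y|^s)$. It follows that $\int\eta_\rho F_t=O(\rho^s)$. Likewise, $\int\eta_\rho(y)q(x+y)\,dy=q(x)+O(\rho^s)$.

We integrate (10) against $\eta_\rho(y)\,dy\,dt$ and move the Laplacian onto $\eta_\rho$. This gives

$$|q(x)|\lesssim\rho^{-2}\sup_{|y|\le\rho}\Big|\int_0^\infty\omega(t)\,w(\gamma(t)+y)\,dt\Big|+\rho^s+\rho E .$$

By an integration by parts and (8), the supremum is at most

$$I\int_0^\infty|\omega'(t)|\,(1+Mt+LKt)\,dt\lesssim KI .$$

Step 1 now gives $|q(x)|\lesssim E/K+\rho^s+\rho E$. By (4), the set $\{u\ge C_1\rho\}$ has fill distance $O(\rho)$. Hence (5) extends this bound to all of $D$:

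$$E\le C\,(E/K+\rho^s+\rho E).$$

We choose first $K$ large and then $\lambda_0$ small, and conclude that $E\lesssim\lambda^s$. □

**Corollary 3.2.** *All $a,b\in\mathcal A$ satisfy $\|a-b\|_\infty\lesssim\|u_a-u_b\|_\infty^{s/(s+2)}$.*

*Proof.* If $\|w\|_\infty\le\lambda^{s+2}$ and $\lambda$ is small, Theorem 3.1 applies with $B=\tau=1$ and with streamlines as the curves $\zeta$. If $\|w\|_\infty$ is not small, the claim is trivial. □

## 4. Error estimates for the inverse problem

4.1. **Fixed point sets.** Applying (5) to $w$ and using Corollary 3.2 gives a sampling inequality for the inverse problem.

**Theorem 4.1.** *For all nonempty $X\subset\bar D$ and all $a,b\in\mathcal A$,*

$$\|a-b\|_\infty\lesssim\Big(h_{X,D}^{s+1}+\sup_X|u_a-u_b|\Big)^{\frac s{s+2}} .$$

*In particular, for $N$ points with $h_{X,D}\lesssim N^{-1/d}$, the estimate (3) satisfies $\|a-\hat a\|_\infty\lesssim N^{-\beta_d}+\varepsilon^{s/(s+2)}$.*

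The power greedy method on $\bar D$, run with a Matérn kernel of Sobolev order greater than $\frac d2+1$, produces such point sets, see [16].

4.2. **Incrementally constructed point sets.** For $\tilde a\in\mathcal A$, let $\tilde V$ be an extension of $\nabla u_{\tilde a}$ to $\mathbb R^d$ with $\|\tilde V\|_{C^s(\mathbb R^d)}\lesssim1$, and let $\Phi_t$ be its flow. By Gronwall's lemma there is $\tau\in(0,1]$, independent of $\tilde a$, such that

$$\operatorname{Lip}(\Phi_t)\le2,\qquad|\tilde V(\Phi_tx)-\tilde V(x)|\le\tfrac12|\tilde V(x)|\qquad\text{for }|t|\le3\tau. \tag{11}$$

Given $H>0$, put $h:=H^{(s+2)/(s+1)}$. The design has two rounds.

*First round.* Measure on a set $X_1$ of $O(H^{-d})$ points with fill distance at most $H$. Let $\tilde a$ be the estimate (3) for these data.

*Second round.* Select points $\xi_1,\xi_2,\ldots\in D$ one after another, for as long as possible, so that the arcs $\{\Phi_t\xi_i:|t|\le\tau\}$ have mutual distance at least $H$. Put $\nu_i:=H+|\tilde V(\xi_i)|$ and $n_i:=\lceil\nu_i/h\rceil$. Measure on

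$$X_2:=D\cap\bigcup_i\{\Phi_{j\tau/n_i}\,\xi_i:\ j\in\mathbb Z,\ |j|\le3n_i\}.$$

Slow arcs receive fewer sensors. This is why no assumption on the critical points of $u_a$ is needed.

**Theorem 4.2.** *There is $H_0>0$ with the following property. Let $H\le H_0$ and $a\in\mathcal A$, and let $X=X_1\cup X_2$ be constructed from data of the form (2). Then $\#X\lesssim H^{-d-\frac1{s+1}}$. Moreover, every $b\in\mathcal A$ with $|u_a-u_b|\le4\varepsilon$ on $X$ satisfies*

$$\|a-b\|_\infty\lesssim H^s+\varepsilon^{\frac s{s+2}} .$$

*Proof.* The open $H/2$-neighborhoods of the selected arcs are disjoint and lie in a fixed bounded set. By (11), the $i$-th arc has diameter at least $\tau|\tilde V(\xi_i)|$, so its neighborhood has volume $\gtrsim H^{d-1}\nu_i$. Hence the selection terminates and $\sum_i\nu_i\lesssim H^{1-d}$. Since $\nu_i\ge H\ge h$, we get

$$\#X_2\lesssim\sum_i\frac{\nu_i}h\lesssim H^{-d-\frac1{s+1}} .$$

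For the error bound put $\lambda:=(H^{s+2}+\varepsilon)^{1/(s+2)}\ge H$. We may assume that $\lambda$ is small. We verify the hypotheses of Theorem 3.1, in its notation. By (5) on $X_1$,

$$\|\nabla^jw\|_\infty\lesssim\lambda^{s+1-j}\qquad\text{for }0\le j<s+1. \tag{12}$$

This includes (a). The same bound holds for $u_a-u_{\tilde a}$, so $|V-\tilde V|\lesssim\lambda^s\le\lambda$ on $\bar D$.

Let $u(x)\ge B\lambda$. Since the selection is maximal, there are $i$ and $t',t''\in[-\tau,\tau]$ with $|\Phi_{t'}x-\Phi_{t''}\xi_i|<H$. Write $\Gamma(t):=\Phi_t\xi_i$ and $t_0:=t''-t'$. Then (11) gives $|x-\Gamma(t_0)|\le2H$. We take $\zeta(t):=\Gamma(t_0+t)$ for $0\le t\le\tau$.

As long as $\zeta$ lies in $D$, we have $(u\circ\zeta)'=V\cdot\tilde V\ge-C\lambda$. For large $B$ it follows that $\zeta$ remains in $\{u\ge(B-C)\lambda\}$. By (4), the closed ball of radius $\lambda$ around each of its points then lies in $D$. Also $\operatorname{def}(\zeta)\lesssim\lambda$.

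It remains to bound $w$ at a point $x_*=\Gamma(t_*)$ of $\zeta$. Choose an interval $J\subset[-3\tau,3\tau]$ that contains $t_*$ and consists of $\lfloor s\rfloor+1$ consecutive cells of the grid $(\tau/n_i)\mathbb Z$. This is possible because $n_i\ge H/h$ is large. We have $|J|\lesssim h/\nu_i$, so $\Gamma(J)$ lies within distance $Ch\le\lambda$ of $x_*$. The grid points of $J$ therefore correspond to points of $X_2$.

The function $\Gamma'$ solves the linear equation $\Gamma''=\nabla\tilde V(\Gamma)\Gamma'$, whose coefficient is bounded in $C^{s-1}$. Hence $\|\Gamma'\|_{C^s}\lesssim|\tilde V(\xi_i)|$. Put $\nu:=\lambda+|\tilde V(\xi_i)|$ and note that $\nu\le\lambda\nu_i/H$. By (12), the function $y\mapsto w(x_*+\nu y)$ has $C^{s+1}$ norm $\lesssim\nu^{s+1}$ on the ball $|y|\le\lambda/\nu$. The curve $(\Gamma-x_*)/\nu$ maps $J$ into this ball and is bounded in $C^{s+1}(J)$. By the chain rule, $\|w\circ\Gamma\|_{C^{s+1}(J)}\lesssim\nu^{s+1}$. Polynomial interpolation at the $\lfloor s\rfloor+2$ grid points of $J$ gives

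$$|w(x_*)|\lesssim\varepsilon+(\nu|J|)^{s+1}\lesssim\varepsilon+\Big(\frac{\lambda h}H\Big)^{s+1}=\varepsilon+\lambda^{s+1}H\lesssim\lambda^{s+2}.$$

None of these constants depends on $B$. So (b) holds for large $B$, and Theorem 3.1 yields $\|a-b\|_\infty\lesssim\lambda^s$. □

For large $N$ we can choose $H\asymp N^{-1/(d+\frac1{s+1})}$ so that $\#X\le N$. The estimate (3) on $X$ then has error $\lesssim N^{-\beta_1}+\varepsilon^{s/(s+2)}$.

4.3. **Error estimate for the posterior.** Theorem 4.2 covers every coefficient that fits the data, so it also applies to posterior samples. Let $\mu_0$ be a Borel probability measure on $\mathcal A\subset C(\bar D)$, for instance the law of a parametrized coefficient as in [12]. For $\vartheta>0$ define

$$\frac{d\mu^{y}}{d\mu_0}(b)\propto\exp\Big(-\vartheta\max_j|y_j-u_b(x_j)|\Big).$$

**Corollary 4.3.** *Let $a\in\mathcal A$, and let the data (2) be taken on the above design with at most $N$ points. Assume that $P:=\mu_0\{b:\|u_b-u_a\|_\infty\le\varepsilon\}>0$. Then*

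$$\mu^y\Big\{b:\ \|a-b\|_\infty>C\big(N^{-\beta_1}+\varepsilon^{\frac s{s+2}}\big)\Big\}\le P^{-1}\exp(-\vartheta\varepsilon).$$

*Proof.* The normalizing constant is at least $P\exp(-2\vartheta\varepsilon)$. By Theorem 4.2, every $b$ in the set on the left has $\max_j|y_j-u_b(x_j)|>3\varepsilon$. □

## 5. Lower bounds for the inverse problem

We construct pairs of coefficients whose solutions agree at all sensors. If the flow has a constant direction $e$, then (6) suggests a difference of the form $w=e\cdot\nabla z$ with $z$ bounded in $C^{s+2}$. We first build such functions and then realize them in the nonlinear problem. Throughout, $B_\delta$ is the open ball of radius $\delta$ around the origin, and $x_1,\dots,x_d$ denote the coordinates of $x$.

5.1. **Perturbations that vanish at the sensors.** In the next statement, $m-1$ is the number of degrees of freedom that we allow for the direction.

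**Proposition 5.1.** *Let $0<\delta\le1$, and let $m$ be an integer with $1\le m\le d$ and $m<s+2$. There are $c,C,\rho_0>0$, depending only on $d,s,\delta$, with the following property. Let $0<\rho\le\rho_0$ and $h:=\rho^{(s+2)/(s+1)}$, and let $X\subset\mathbb R^d$ satisfy $\#X\le c\rho^{-d-\frac m{s+1}}$. Then there are $z\in C^\infty(\mathbb R^d)$ and $\theta=(\theta_2,\dots,\theta_d)$, with $|\theta|\le\delta$ and $\theta_i=0$ for $i>m$, such that $w:=(1,\theta)\cdot\nabla z$ satisfies:*

(i) *$w=0$ on $X$, $\ 0\le w\le\rho^{s+2}$, and $\int w\ge c\rho^{s+2}$.*

(ii) *$w$ is supported in $\{x\in B_{\delta/2}:\ (x_2-\theta_2x_1)/\rho\in[\frac13,\frac23]+\mathbb Z\}$.*

(iii) *$\|z\|_{C^{s+2}}\le C$, $\ \|z\|_{C^{s+3}}\le C/h$, and $\|\nabla w\|_\infty\le Ch^s$.*

The proof starts with a density that is smooth at scale $\rho$. Its mass is moved along the lines of direction $(1,\theta)$, at finer and finer scales, until it avoids $X$. Lines that are crowded with sensors obstruct this. A random choice of $\theta$ keeps the obstruction small at all scales simultaneously.

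*Proof. Step 1: scales.* Choose $\nu,\sigma$ with $\max\{1,m-1\}<\nu<\sigma<s+1$. Fix an even function $0\le\varphi\in C_c^\infty(-1,1)$ with integral one, and a number $0<\alpha\le\delta$ with $32\alpha\|\varphi'\|_{L_1}\le1$. For $k\ge0$ put

$$r_k:=h\,2^{k^2},\qquad\alpha_k:=\alpha\,2^{-\sigma k^2},\qquad\ell_k:=\frac{r_k}{\alpha_{k+1}},\qquad\eta_k:=\frac{2^{-k}}8,\qquad\Lambda_k:=\frac{2^k}{r_k}.$$

Let $K\ge1$ be the first index with $r_K\ge\rho$. Fix $\sigma'\in(\sigma,s+1)$ and recall that $h^{s+1}=\rho^{s+2}$. Then

$$\sum_{k<K}\ell_k\lesssim h\Big(\frac\rho h\Big)^{\sigma'+1}=\Big(\frac h\rho\Big)^{s+1-\sigma'},\qquad\sum_{k\ge0}\ell_k\Lambda_k^{s+2}\lesssim h^{-s-1}=\rho^{-s-2}. \tag{13}$$

In particular, the first sum tends to zero with $\rho$.

Write $x=(x_1,x',x'')\in\mathbb R\times\mathbb R^{m-1}\times\mathbb R^{d-m}$. We identify $\mathbb R^m$ with $\{x''=0\}$, and all shifts $y$ below lie in this subspace. For $\theta\in\mathbb R^{m-1}$ let $e_\theta:=(1,\theta,0)$ and

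$$A_k^\theta F(x):=\int\varphi(t)F(x+t\ell_ke_\theta)\,dt .$$

Since $r_{k+1}/\ell_k\le\alpha2^{-k}$, every $F$ with values in $[0,1]$ satisfies

$$|A_k^\theta F(x+te_\theta)-A_k^\theta F(x)|\le\|\varphi'\|_{L_1}\frac{|t|}{\ell_k}\le\eta_k\qquad\text{for }|t|\le4r_{k+1}. \tag{14}$$

Fix a smooth probability density supported in the unit ball of $\mathbb R^m$. Let $S_k$ denote convolution in $(x_1,x')$ with this density, rescaled to radius $r_k$.

*Step 2: weights.* Divide $\mathbb R^d$ into the slabs $\mathbb R^m\times\rho(j+[0,1)^{d-m})$, $j\in\mathbb Z^{d-m}$. For $m=d$ there is a single slab. Let $d_X(x)\in[0,\infty]$ be the distance, measured in the first $m$ coordinates, from $x$ to the points of $X$ in the same slab. For given $\theta$ define

$$p_0:=S_0\mathbf 1_{\{d_X>2h\}},\qquad\bar p_k:=A_k^\theta p_k,\qquad p_{k+1}:=S_{k+1}\Big[\Big(\min_{|y|\le r_{k+1}}\bar p_k(\cdot+y)-\eta_k\Big)_+\Big].$$

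These functions take values in $[0,1]$. Within each slab they do not depend on $x''$, and the derivatives of order $j$ of $p_k$ and $\bar p_k$ are $O(r_k^{-j})$. By construction,

$$p_0=0\ \text{ on }X,\qquad p_{k+1}\le(\bar p_k-\eta_k)_+ . \tag{15}$$

*Step 3: choice of the direction.* Let $\omega_0,\dots,\omega_{K-1}$ be independent and uniformly distributed in the ball of radius $\frac12$ in $\mathbb R^{m-1}$. Put

$$\theta^{(k)}:=\sum_{j\le k}\alpha_j\omega_j,\qquad\theta:=\theta^{(K-1)}.$$

For $m=1$ all these vectors are zero. Since $\alpha_{j+1}\le\alpha_j/2$, we have $|\theta^{(k)}|\le\alpha$ and $\ell_k|\theta-\theta^{(k)}|\le r_k$. Define functions with values in $[0,1]$ by

$$M_0:=\mathbf 1_{\{d_X\le5h\}},\qquad G_k:=A_k^{\theta^{(k)}}S_kM_k,\qquad M_{k+1}(x):=\max_{|y'|\le8r_{k+1}}G_k(x+(0,y',0)).$$

Unlike $p_k$, the function $M_k$ depends only on $\omega_0,\dots,\omega_{k-1}$. We claim that, for $0\le k\le K$,

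$$1-p_k(x)\le2\sum_{j<k}\eta_j+S_kM_k(x+y)\qquad\text{whenever }|y|\le r_k. \tag{16}$$

For $k=0$, either $d_X(x)>3h$ and $p_0(x)=1$, or $d_X(x)\le3h$ and $S_0M_0(x+y)=1$. Assume (16) for some $k<K$. The points $x+t\ell_ke_\theta$ and $x+t\ell_ke_{\theta^{(k)}}$ differ by at most $r_k$ for $|t|\le1$. Averaging gives $1-\bar p_k\le2\sum_{j<k}\eta_j+G_k$, and hence

$$1-p_{k+1}(x)\le2\sum_{j<k}\eta_j+\eta_k+\max_{|y|\le2r_{k+1}}G_k(x+y).$$

If $y,\tilde y\in\mathbb R^m$ have length at most $2r_{k+1}$, then $y-\tilde y=te_{\theta^{(k)}}+(0,y',0)$ with $|t|\le4r_{k+1}$ and $|y'|\le8r_{k+1}$. By (14), the last maximum is therefore at most $\eta_k+M_{k+1}(x+\tilde y)$ for every such $\tilde y$. Averaging over $\tilde y$ proves (16) for $k+1$.

Next we bound $M_k$ in $L_2(\mathbb R^d)$. We have $\|G_k\|_2\le\|M_k\|_2$ and $M_{k+1}\le G_k+O_k$, where

$$O_k(x):=\max_{|y'|\le8r_{k+1}}|G_k(x+(0,y',0))-G_k(x)|.$$

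For $m=1$ this term vanishes. For $m\ge2$ we use the inequality

$$\int_{\mathbb R^{m-1}}\sup_{|y'|\le1}|F(x'+y')|^2\,dx'\lesssim\|F\|_{H^{\nu/2}(\mathbb R^{m-1})}^2 .$$

To see it, multiply $F(x'+\cdot)$ by a fixed cutoff, apply the Sobolev embedding, which holds since $\nu>m-1$, and integrate in $x'$ using Plancherel's theorem. We rescale the inequality to radius $8r_{k+1}$. For fixed $(x_1,x'')$, we apply it to the part of $G_k$ with frequencies $|\xi'|>1/r_{k+1}$ and to the $x'$-gradient of the remaining part. This gives

$$\|O_k\|_2^2\lesssim\int_{\mathbb R^d}\big(r_{k+1}|\xi'|+(r_{k+1}|\xi'|)^\nu\big)\,|\hat G_k(\xi)|^2\,d\xi. \tag{17}$$

The multiplier of $A_k^{\theta^{(k)}}$ is $\hat\varphi(\ell_k(\xi_1+\theta^{(k)}\cdot\xi'))$. The variable $\omega_k\cdot\xi'/|\xi'|$ has a bounded density, and $\hat\varphi\in L_2(\mathbb R)$. Therefore

$$\mathbb E_{\omega_k}\big|\hat\varphi(\ell_k(\xi_1+\theta^{(k)}\cdot\xi'))\big|^2\lesssim\frac1{\ell_k\alpha_k|\xi'|}.$$

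The squared modulus of the multiplier of $S_k$ is $\lesssim(1+r_k|\xi'|)^{1-\nu}$. As $M_k$ is independent of $\omega_k$, (17) yields

$$\mathbb E\|O_k\|_2^2\lesssim\frac{r_{k+1}}{\ell_k\alpha_k}\Big(\frac{r_{k+1}}{r_k}\Big)^{\nu-1}\mathbb E\|M_k\|_2^2=2^{-(\sigma-\nu)(2k+1)}\,\mathbb E\|M_k\|_2^2 .$$

By Minkowski's inequality,

$$\big(\mathbb E\|M_{k+1}\|_2^2\big)^{1/2}\le\big(1+C2^{-(\sigma-\nu)k}\big)\big(\mathbb E\|M_k\|_2^2\big)^{1/2}.$$

The product of these factors converges. We can thus fix the $\omega_j$, and with them $\theta$ and $e:=e_\theta$, so that

$$\|S_KM_K\|_2^2\lesssim\|M_0\|_2^2\lesssim\#X\,h^m\rho^{d-m}=\#X\,\rho^{d+\frac m{s+1}}. \tag{18}$$

By (16), we also have $p_K\ge\frac12-S_KM_K$.

*Step 4: moving the mass.* Let $\psi\in C_c^\infty(B_{\delta/4})$ equal one on $B_{\delta/8}$. Let $\chi\not\equiv0$ be smooth, $1$-periodic and supported in $[\frac13,\frac23]+\mathbb Z$. Both are chosen with values in $[0,1]$. With $\theta_i:=0$ for $i>m$, put

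$$f_K(x):=\psi(x)\prod_{i=2}^d\chi\Big(\frac{x_i-\theta_ix_1}\rho\Big).$$

For small $\rho$ we have $\int f_K\gtrsim1$. If the constant $c$ in the bound on $\#X$ is small enough, then (18) gives

$$\int p_Kf_K\ge\frac12\int f_K-\|S_KM_K\|_2\|f_K\|_2\gtrsim1. \tag{19}$$

Set $w_K:=p_Kf_K$, and define for $k=K-1,\dots,0$

$$F_k:=\frac{p_{k+1}}{\bar p_k}\,f_{k+1},\qquad f_k:=A_k^\theta F_k,\qquad w_k:=p_kf_k .$$

The quotient is set to zero where $\bar p_k<\eta_k$. By (15), all these functions take values in $[0,1]$, and $w_{k+1}=\bar p_kF_k$.

The operator $A_k^\theta$ acts along lines on which $x_i-\theta_ix_1$ is constant, and it enlarges supports by at most $2\ell_k$. By (13), for small $\rho$ all $F_k$, $f_k$ and $w_k$ are supported in the set from (ii). Their supports also avoid the boundaries of the slabs, so these functions are smooth on $\mathbb R^d$.

Consider partial derivatives of orders $0\le j\le\lfloor s\rfloor+4$. On the support of $p_{k+1}$ we have $\bar p_k\ge\max\{\eta_k,p_{k+1}\}$. Hence the derivatives of $p_{k+1}/\bar p_k$ are bounded by $(C\Lambda_k)^j$. Those of $f_K$ are bounded by $(C/\rho)^j$. By Leibniz' rule, bounds $\Lambda^j$ and $\tilde\Lambda^j$ for two factors give the bound $(\Lambda+\tilde\Lambda)^j$ for their product. Averaging preserves such bounds. For $k<K$ we have $\rho^{-1}+\sum_{i\ge k}\Lambda_i\lesssim\Lambda_k$. Therefore the derivatives of order $j$ of $F_k$, $f_k$ and $w_k$ are $O(\Lambda_k^j)$, uniformly in $k<K$.

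For $k<K$ put $Q_{k,t}(x):=p_k(x-t\ell_ke)F_k(x)$. Since $\varphi$ is even,

$$w_k-w_{k+1}=p_kA_k^\theta F_k-F_kA_k^\theta p_k=\int\varphi(t)\big[Q_{k,t}(\cdot+t\ell_ke)-Q_{k,t}\big]dt=e\cdot\nabla z_k,$$

where

$$z_k(x):=\int\varphi(t)\int_0^{t\ell_k}Q_{k,t}(x+t'e)\,dt'\,dt .$$

The function $z_k$ has compact support, so $\int w_k=\int w_{k+1}$. The derivative bounds give $\|z_k\|_{C^r}\lesssim\ell_k\Lambda_k^r$ for $r\le s+3$. At the top scale let $z_K(x):=\int_0^\infty w_K(x-te)\,dt$. Then $e\cdot\nabla z_K=w_K$, and $\|z_K\|_{C^r}\lesssim\rho^{-r}$ because $r_K\ge\rho$.

Finally we define

$$z:=\rho^{s+2}\sum_{k=0}^Kz_k,\qquad\text{so that}\qquad w=e\cdot\nabla z=\rho^{s+2}w_0 .$$

Assertion (i) follows from (15) and (19), and (ii) was shown above. The first bound in (iii) follows from (13). The second follows in the same way, because $\Lambda_k\le1/h$ and $1/\rho\le1/h$. The third is $\|\nabla w\|_\infty\lesssim\rho^{s+2}\Lambda_0=h^s$. □

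5.2. **From perturbations to coefficients.** Let $U\in C^\infty(\bar D)$ be the solution for the coefficient $1$. Choose $0<c_*<\max U$ such that $|\nabla U|\ge c_*$ on $\{U\le c_*\}$. After a rigid motion we may assume that $0\in D$, $U(0)=c_*/4$ and $\nabla U(0)=-\mu(1,0,\dots,0)$ with $\mu>0$. We only consider $\delta\le1$ so small that $\overline{B_{2\delta}}\subset\{0<U<c_*/2\}$.

**Lemma 5.2.** *Let $r>1$ be a non-integer. Let the vector field $Y$ and the functions $\kappa,F$ belong to $C^r(\bar D)$. Assume that $Y\cdot\nabla U\ge c_1>0$ on $\{U\le c_*\}$ and that $\operatorname{supp}F\subset B_{2\delta}$. Then $Y\cdot\nabla f-\kappa f=F$ has a solution on $\bar D$ with*

$$\|f\|_{C^r}\le C\|F\|_{C^r},\qquad\|f\|_\infty\le C'\delta\|F\|_\infty .$$

*Apart from $D$ and $g$, the constant $C$ depends only on $r$, $c_1$ and bounds for $\|Y\|_{C^r}$ and $\|\kappa\|_{C^r}$, and $C'$ depends only on $c_1$ and a bound for $\|\kappa\|_\infty$.*

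*Proof.* The field $Y$ points inward on $\partial D$, so its flow $\Psi_t$ maps $\bar D$ into itself for $t\ge0$. Along this flow, $U$ increases at a rate of at least $c_1$ while $U\le c_*$. Every trajectory therefore leaves $B_{2\delta}$ for good before the time $T:=c_*/c_1$, and it spends a time $O(\delta/c_1)$ there. The function

$$f(x):=-\int_0^T\exp\Big(-\int_0^t\kappa(\Psi_{t'}x)\,dt'\Big)F(\Psi_tx)\,dt$$

solves the equation and satisfies the second bound. The first bound holds because the flow of a $C^r$ field is bounded in $C^r$ on bounded time intervals. □

**Lemma 5.3.** *There are $\delta>0$ and $R_0$, depending only on $D,g,s$, with the following property. For every $\theta\in\mathbb R^{d-1}$ with $|\theta|\le\delta$ there is a coefficient $a_\theta$ such that*

$$\tfrac34\le a_\theta\le\tfrac54,\qquad\|a_\theta\|_{C^s}+\|a_\theta\|_{C^{s+1}}\le R_0-1,\qquad\nabla u_{a_\theta}=-\mu(1,\theta)\ \text{ on }B_\delta .$$

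*Proof.* Let $\psi_0\in C_c^\infty(B_2)$ equal one on $B_1$, and put

$$u(x):=U(x)+\psi_0(x/\delta)\big(U(0)-\mu(1,\theta)\cdot x-U(x)\big).$$

By Taylor's formula, $|\nabla(u-U)|\lesssim\delta$ and $|\Delta(u-U)|\lesssim1$, with constants independent of $\delta$ and $\theta$. For small $\delta$ we thus have $\nabla u\cdot\nabla U\ge c_*^2/2$ on $\{U\le c_*\}$.

The equation $-\nabla\cdot((1+f)\nabla u)=g$ is equivalent to

$$\nabla u\cdot\nabla f+f\Delta u=-\Delta(u-U).$$

Lemma 5.2 with $r=s+1$ gives a solution with $\|f\|_\infty\lesssim\delta$. We fix $\delta$ so that $\|f\|_\infty\le\frac14$. Then $\|f\|_{C^{s+1}}$ is bounded uniformly in $\theta$, and we take $a_\theta:=1+f$. □

**Theorem 5.4.** *Let $R\ge R_0$, and let $m$ be an integer with $1\le m\le d$ and $m<s+2$. There are $c,\rho_0>0$ with the following property. For $0<\rho\le\rho_0$ and every $X\subset\bar D$ with $\#X\le c\rho^{-d-\frac m{s+1}}$, there are $a,b\in\mathcal A$ with*

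$$u_a=u_b\ \text{ on }X,\qquad\|u_a-u_b\|_\infty\le\rho^{s+2},\qquad\|a-b\|_{L_1(D)}\ge c\rho^s .$$

*For $m=1$ one can take $a=a_0$, independently of $X$ and $\rho$.*

*Proof.* Apply Proposition 5.1 with the $\delta$ of Lemma 5.3 to obtain $\theta$, $z$ and $w$. Put $e:=(1,\theta)$, $a:=a_\theta$ and $u:=u_a$. For $m=1$ we have $\theta=0$. Let $\psi_1\in C_c^\infty(B_\delta)$ equal one on $B_{3\delta/4}$. For a small constant $0<t\le\min\{1,1/\mu\}$ define

$$v:=u+t\mu w,\qquad q:=t\psi_1\Delta z,\qquad\tilde a:=a\exp(q),\qquad\tilde g:=-\nabla\cdot(\tilde a\nabla v).$$

On $B_\delta$ we have $\nabla u=-\mu e$, and hence

$$\nabla u\cdot\nabla q=-t\mu\Delta w-t\mu(e\cdot\nabla\psi_1)\Delta z .$$

The term $\Delta w$ therefore cancels in $\tilde g$, and we find

$$\tilde g=g\exp(q)+t\mu\tilde a\big[(e\cdot\nabla\psi_1)\Delta z-\nabla w\cdot\nabla\log a-\nabla w\cdot\nabla q\big].$$

By Proposition 5.1 (iii), $\Delta z$ and $\nabla w$ are bounded in $C^s$. Since $s>1$, we also have

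$$\|\nabla w\cdot\nabla q\|_{C^s}\lesssim\|\nabla w\|_\infty\|\nabla q\|_{C^s}+\|\nabla w\|_{C^s}\|\nabla q\|_\infty\lesssim h^{s-1}+1\lesssim1 .$$

Thus $\|\tilde g-g\|_{C^s}\lesssim t$, and $\tilde g-g$ is supported in $B_\delta$.

For small $t$, the field $Y:=\tilde a\nabla v$ is bounded in $C^s$ and satisfies $Y\cdot\nabla U\ge c_*^2/8$ on $\{U\le c_*\}$. Lemma 5.2 with $r=s$ gives a function $f$ with

$$\tilde a\nabla v\cdot\nabla f-\tilde gf=\tilde g-g,\qquad\|f\|_{C^s}\lesssim t .$$

Then $b:=\tilde a(1+f)$ satisfies $-\nabla\cdot(b\nabla v)=g$ and $\|b-a\|_{C^s}\lesssim t$. We fix $t$, independently of $\rho$ and $X$, so that $\|b-a\|_{C^s}\le\frac14$. Then $b\in\mathcal A$ and $u_b=v$. The first two assertions follow from Proposition 5.1 (i).

For the third we test both equations with $\phi(x):=\psi_1(x)\cos(2\pi(x_2-\theta_2x_1)/\rho)$. This gives

$$\int_D(b-a)\nabla u\cdot\nabla\phi=t\mu\int_Dw\,\nabla\cdot(b\nabla\phi).$$

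The cosine is constant in the direction $e$, so $|\nabla u\cdot\nabla\phi|\lesssim1$. On the support of $w$ the cosine is at most $-\frac12$, by Proposition 5.1 (ii). There we have $\Delta\phi\ge2\pi^2\rho^{-2}$ and $|\nabla\phi|\lesssim\rho^{-1}$, so $\nabla\cdot(b\nabla\phi)\ge\rho^{-2}$ for small $\rho$. Since $w\ge0$, we conclude that

$$\|a-b\|_{L_1(D)}\gtrsim\rho^{-2}\int w\gtrsim\rho^s. \qquad\square$$

5.3. **The minimal errors.** We can now state the main result.

**Theorem 5.5.** *Let $D$, $g$ and $s$ be as in Section 2, let $R\ge R_0(D,g,s)$, and let $\beta_m$ be given by (1). For all $1\le p\le\infty$, $N\ge1$ and $0\le\varepsilon\le1$,*

$$\mathcal E^{\rm inc}(N,\varepsilon)\asymp N^{-\beta_1}+\varepsilon^{\frac s{s+2}} .$$

*With $m:=\min\{d,\lfloor s\rfloor+2\}\ge2$, we also have*

$$N^{-\beta_m}+\varepsilon^{\frac s{s+2}}\ \lesssim\ \mathcal E^{\rm fix}(N,\varepsilon)\ \lesssim\ N^{-\beta_d}+\varepsilon^{\frac s{s+2}} .$$

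*The last two bounds have the same order if $s>d-2$. In every dimension $d\ge2$,*

$$\frac{\mathcal E^{\rm fix}(N,0)}{\mathcal E^{\rm inc}(N,0)}\gtrsim N^{\beta_1-\beta_m},\qquad\text{where }\beta_1-\beta_m>0 .$$

*Proof.* For large $N$, the upper bounds follow from Theorems 4.1 and 4.2. For bounded $N$ they are trivial.

For the lower bounds it suffices to take $p=1$. If a method can receive the same data from $a$ and from $b$, its error is at least $\frac12\|a-b\|_{L_1(D)}$.

For a fixed design $X$, apply Theorem 5.4 with the stated $m$ and with $\rho$ a small multiple of $N^{-1/(d+\frac m{s+1})}$. The two coefficients have the same exact data, so the error is $\gtrsim N^{-\beta_m}$.

For an incremental method, let $X$ be the set of points that it selects when it is given the exact values of $u_{a_0}$. Apply Theorem 5.4 with $1$ in place of $m$ and with $\rho$ a small multiple of $N^{-1/(d+\frac1{s+1})}$. By induction over the measurements, the method selects the same points and receives the same exact values for $b$. Its error is therefore $\gtrsim N^{-\beta_1}$.

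Finally, let $\varepsilon>0$. Apply Theorem 5.4 with $X=\emptyset$ and $\rho=\min\{\rho_0,\varepsilon^{1/(s+2)}\}$. At every point, the value of $u_a$ is then an admissible measurement for both $a$ and $b$. So every method has error $\gtrsim\varepsilon^{s/(s+2)}$. □

## 6. Conclusion

For smooth domains, smooth positive sources and large Hölder balls of non-integer order $s>1$, we determined the best worst-case accuracy with which a deterministic method can recover a diffusion coefficient from $N$ incrementally chosen point values. One round of feedback suffices, and further rounds do not improve the order. If $s>d-2$, quasi-uniform points, such as those of the power greedy method, are optimal among all fixed designs. The two-round design is then better in order precisely when $\varepsilon=o(N^{-(s+1)/d})$.

The exact order for fixed designs remains open for $d>s+2$, where our bounds differ. Our results count measurements and do not address the cost of computing the estimate (3). The lower bounds do not cover the expected error of randomized methods.

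## References

[1] G. Alberti, M. Csörnyei, and D. Preiss, *Differentiability of Lipschitz functions, structure of null sets, and other problems*, in Proceedings of the International Congress of Mathematicians 2010, Vol. III, pp. 1379–1394.

[2] A. Bonito, A. Cohen, R. DeVore, G. Petrova, and G. Welper, *Diffusion coefficients estimation for elliptic partial differential equations*, SIAM Journal on Mathematical Analysis, 49 (2017), pp. 1570–1592.

[3] R. J. DiPerna and P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Inventiones Mathematicae, 98 (1989), pp. 511–547.

[4] R. S. Falk, *Error estimates for the numerical identification of a variable coefficient*, Mathematics of Computation, 40 (1983), pp. 537–546.

[5] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[6] F. Golse, P.-L. Lions, B. Perthame, and R. Sentis, *Regularity of the moments of the solution of a transport equation*, Journal of Functional Analysis, 76 (1988), pp. 110–125.

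[7] B. Jin and Z. Zhou, *Error analysis of finite element approximations of diffusion coefficient identification for elliptic and parabolic problems*, SIAM Journal on Numerical Analysis, 59 (2021), pp. 119–142.

[8] D. Krieg, E. Novak, and M. Ullrich, *On the power of adaption and randomization*, 2024. arXiv:2406.07108.

[9] Y. Liu, X. Chang, and Q. Hu, *Minimax estimation of linear functionals in the Darcy inverse problem*, 2026. arXiv:2611.01290.

[10] R. Nickl, S. van de Geer, and S. Wang, *Convergence rates for penalized least squares estimators in PDE constrained regression problems*, SIAM/ASA Journal on Uncertainty Quantification, 8 (2020), pp. 374–413. arXiv:1809.08818.

[11] G. R. Richter, *An inverse problem for the steady state diffusion equation*, SIAM Journal on Applied Mathematics, 41 (1981), pp. 210–221.

[12] C. Rieger, *Incremental kernel based approximations for Bayesian inverse problems*, INS Preprint No. 1807, Universität Bonn, 2018.

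[13] *Sampling complexity of diffusion coefficient recovery with variable load contrast*, 2026. arXiv:2612.21427.

[14] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[15] H. Wendland and C. Rieger, *Approximate interpolation with applications to selecting smoothing parameters*, Numerische Mathematik, 101 (2005), pp. 729–748.

[16] T. Wenzel, G. Santin, and B. Haasdonk, *A novel class of stabilized greedy kernel approximation algorithms: Convergence, stability and uniform point distribution*, Journal of Approximation Theory, 262 (2021), 105508.
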